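\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{protocol}{Protocol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\Stab}{Stab}
\newcommand{\E}{\mathbb E}
\newcommand{\bi}{\mathbf i}

\title{Measuring quantum relative entropy with the optimal finite-size term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an estimator of $D(\rho\|\sigma)$ from $n$ copies of $\rho$, for known $\sigma$, whose root mean square error is the Cram\'er--Rao value $\sqrt{V(\rho\|\sigma)/n}$ up to a term controlled by the spectrum of $\rho$ alone.
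This term is $O(r^2/(n\log^2 r))$ for states of rank $r$, and it is independent of the dimension for decaying spectra.
The estimator needs no information about the spectrum.
Under a mild size condition, the term is optimal up to a constant factor on the states majorizing any given state, for all such classes at once.
For a wide class of $\sigma$ in dimension $d$, the Cram\'er--Rao type bound is uniformly attainable exactly when $n\gg d^4/\log^4d$.
\end{abstract}

\section{Introduction}
The relative entropy $D(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma)$ is the optimal error exponent for testing $\rho$ against $\sigma$ \cite{HP,ON}.
It is therefore a natural measure of how far a prepared state $\rho$ is from a known target $\sigma$ on $\mathbb C^d$.
For its estimation from $n$ copies of $\rho$, the Cram\'er--Rao type bound is the relative varentropy
$V(\rho\|\sigma):=\Tr\rho(\log\rho-\log\sigma-D(\rho\|\sigma))^2$ \cite{TAD,H}.
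Hayashi \cite{H} gave an estimator whose mean square error (MSE) satisfies
\begin{align}
\sqrt{\MSE_n(\rho\|\sigma)}\le\sqrt{\frac{V(\rho\|\sigma)}{n}}+\frac{\log d_{n,d}}{n},\label{Hay}
\end{align}
where $d_{n,d}$ is the total dimension of the distinct irreducible representations of $\mathrm{SU}(d)$ in $(\mathbb C^d)^{\otimes n}$.
We call the second term of such an inequality its finite-size term.
Since $\log d_{n,d}=O(d^2\log n)$, his estimator attains the Cram\'er--Rao type bound when $n\gg d^4\log^2d$ and $V$ is bounded away from zero.
He also derived the sample complexity $O(d^2)$ from \eqref{Hay}.

For $\sigma=I/d$, the task is to estimate the von Neumann entropy $S(\rho)$ \cite{AISW}, and this case has progressed since.
Fanizza, O'Donnell and Wadhwa \cite{FOW} proved an almost quadratic lower bound.
The estimator of Chen, Gao and Wang \cite{CGW} and the lower bound of Wang \cite{W} show that the worst-case sample complexity for accuracy $\epsilon$ is
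\begin{align}
\Theta\Big(\frac{\log^2d}{\epsilon^2}+\min\Big\{\frac{d^2}{\epsilon\log^2d},\frac{d^2}{\epsilon^2\log^4d}\Big\}\Big).\label{CGWrate}
\end{align}
Measuring $\log\sigma$ on separate copies turns their estimator into one for $D(\rho\|\sigma)$, so a subquadratic sample complexity is already available.
However, their variance bound starts with an unspecified multiple of $(\log^2d)/n$ rather than $V/n$, and their estimator is tuned to the worst state in dimension $d$.
The paper \cite{DWC} proves Cram\'er--Rao efficiency for polynomial functionals, which do not include $D$.
These results leave open how small the finite-size term can be, how it depends on $\rho$, and how many copies are needed to attain the Cram\'er--Rao type bound.
We answer these questions in three steps.

First, we give an estimator that keeps the leading term of \eqref{Hay}, with coefficient one, and whose finite-size term is essentially
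\begin{align*}
\Delta_n(\rho)=\Tr\rho\,(\log(\rho+\delta I)-\log\rho)
\end{align*}
for an explicit resolution $\delta=\delta_n(\rho)$ (Theorem \ref{main}).
The estimator depends only on $n$ and $\sigma$.
For $n\ge d^2$, the finite-size term of \eqref{Hay} is reduced for every state by a factor of order at least $\log^2d\cdot\log(1+n/d^2)$.
For low-rank states and decaying spectra, our bound does not involve $d$.

Second, we prove that $\Delta_n(\rho_0)$ is the optimal order of the finite-size term on the set of states majorizing $\rho_0$ (Theorem \ref{opt}).
Here $\rho_0$ and $\sigma$ are arbitrary, subject to one size condition.
The worst case studied in \cite{CGW,W} is the single choice $\rho_0=\sigma=I/d$.

Third, we show that $d^4/\log^4d$ is the threshold for attaining the Cram\'er--Rao type bound uniformly (Theorem \ref{thr}).

Our proofs use several earlier ideas.
The combination of a Schur measurement with a measurement of $\sigma^{\otimes n}$ is from \cite{H}.
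The use of one polynomial of high degree, and its analysis by the quantum Hoeffding decomposition \cite{GB}, are from \cite{CGW}.
Encoding matched moments along Haar random directions is from \cite{W}.
Polynomial approximation and moment matching go back to the classical theory \cite{JVHW,WY}, where adaptation has also been studied \cite{HJW}.
Letting two halves of a sample tune each other is a standard semiparametric device \cite{Schick}.
The main new ingredients are the choice of the degree from the number of rows of an observed Young diagram, a coupling of the estimate with a classical log-likelihood average, and a hard family fitted to every scale of a given spectrum.

Section \ref{S2} defines the quantities in our bounds.
Section \ref{S3} describes the estimator and states its performance.
Section \ref{S4} treats growing dimension and optimality.
The longer proofs are in the appendices.

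\section{Cram\'er--Rao type bound and finite-size term}\label{S2}
Throughout, $\sigma>0$, $d\ge2$, and logarithms are natural.
We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$.
An estimator is any real-valued measurement on $\rho^{\otimes n}$.
We fix spectral decompositions
\begin{align*}
\rho=\sum_{i=1}^rp_i|i\rangle\langle i|,\quad p_1\ge\dots\ge p_r>0,\qquad
\sigma=\sum_{j=1}^ds_j|w_j\rangle\langle w_j|.
\end{align*}
Let $Z:=\log p_i-\log s_j$, where $(i,j)$ has the Nussbaum--Szko{\l}a distribution $p_i|\langle i|w_j\rangle|^2$ \cite{NS}.
Expanding the traces gives $\E Z=D(\rho\|\sigma)$ and $\Var Z=V(\rho\|\sigma)$.
Hence the average $Y_n$ of $n$ independent copies of $Z$ meets the Cram\'er--Rao type bound exactly.
It is not an estimator, because it depends on $\rho$, but we will approximate it by one.

We define the \emph{effective rank} $M=M_n(\rho)$ as the positive solution of
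\begin{align}
\sum_i\min\{1,np_i/M\}=M.\label{defM}
\end{align}
The left side is continuous and nonincreasing in $M$.
It is at least $1$ at $M=1$, and at most $\min\{r,n/M\}$.
So the solution is unique and $1\le M\le\min\{r,\sqrt n\}$.
For $x\ge1$, put $\psi(x):=x/(2+\log x)^2$.
This function is increasing, $1/4\le\psi(x)\le x$, and $\psi(ax)\le a\psi(x)$ for $a\ge1$.
We set
\begin{align*}
\delta=\delta_n(\rho)&:=\psi(M)/n,&
B_k(t)&:=\sum_ip_i\log^k(1+t/p_i)\quad(k=1,2),\\
\Delta_n(\rho)&:=B_1(\delta),&
R_n(\rho)&:=\Delta_n(\rho)+\sqrt{B_2(\delta)/n}.
\end{align*}
Since $\log(1+ax)\le a\log(1+x)$, we have
\begin{align}
B_k(at)\le a^kB_k(t)\quad\text{for }a\ge1.\label{scale}
\end{align}

Put $\tail_j(\rho):=\sum_{i>j}p_i$.
We write $\rho\succ\rho_0$ if $\rho$ majorizes $\rho_0$, i.e., $\tail_j(\rho)\le\tail_j(\rho_0)$ for all $j$.
For example, if $\rho_0$ is proportional to a projection of rank $r$, this means that $\rho$ has rank at most $r$.
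The optimal finite-size term on such a class is
\begin{align*}
\mathcal E_n(\rho_0\|\sigma):=\inf_{\text{estimators}}\ \sup_{\rho\succ\rho_0}
\Big(\sqrt{\MSE_n(\rho\|\sigma)}-\sqrt{V(\rho\|\sigma)/n}\Big),
\end{align*}
where the estimator may depend on $\rho_0$.

\begin{lemma}\label{basic}
We have
\begin{align}
M\delta/2&\le\Delta_n(\rho)\le\log(1+r\delta),\label{b1}\\
R_n(\rho)&\le2\Delta_n(\rho)+\frac{1+\log(1+nr\delta)}{n}\lesssim\log(1+r\delta).\label{b2}
\end{align}
Moreover, $\rho\succ\rho_0$ implies $\Delta_n(\rho)\le\Delta_n(\rho_0)$.
\end{lemma}

\begin{proof}
Since $\delta\le M/n$, we have $p\log(1+\delta/p)\ge\frac12\min\{p,\delta\}\ge\frac\delta2\min\{1,np/M\}$.
This gives the lower bound in \eqref{b1}, and the upper bound is Jensen's inequality.

Put $l:=\log(1+nr\delta)$.
From $1+xy\le(1+x)(1+y)$ and $\log(1+y)\le\sqrt y$, we get $\log(1+\delta/p_i)\le l+(nrp_i)^{-1/2}$.
By the Cauchy--Schwarz inequality, $B_2(\delta)\le l\Delta_n+\sqrt{B_2(\delta)/n}$, and so $B_2(\delta)\le2l\Delta_n+1/n$.
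Thus $\sqrt{B_2(\delta)/n}\le\Delta_n+(l+1)/n$.
The last inequality in \eqref{b2} follows from $\log(5/4)\le l\le n\log(1+r\delta)$.

Finally, $\min\{1,np/M\}$ and $p\log(1+t/p)$ are concave in $p$, so their sums over the spectrum are no larger for $\rho$ than for $\rho_0$.
The first sum gives $M_n(\rho)\le M_n(\rho_0)$.
The second is increasing in $t$ and gives the claim.
\end{proof}

\section{Estimator based on two Schur measurements}\label{S3}
For a Young diagram $\lambda$ with $n$ boxes, let $P_\lambda$ be the projection onto the corresponding component in the Schur--Weyl decomposition of $(\mathbb C^d)^{\otimes n}$.
Let $\ell(\lambda)$ be the number of nonzero rows.
Let $\chi_\lambda(k)$ be the irreducible character of $\mathfrak S_n$ at a $k$-cycle, normalized by $\chi_\lambda(1)=1$.

For an integer $\tau\ge1$, we define the Jackson polynomial $J_\tau$ and a polynomial $f_\tau$ by
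\begin{align}
J_\tau(2-2\cos\theta):=\Big(\frac{\sin(\tau\theta/2)}{\tau\sin(\theta/2)}\Big)^4,\qquad
f_\tau(x):=-x\int_x^1\frac{1-J_\tau(t)}{t}dt=\sum_{k=1}^{2\tau-1}c_{\tau,k}x^k.\label{poly}
\end{align}
Here $J_\tau$ has degree $2\tau-2$ and $J_\tau(0)=1$.
The polynomial $f_\tau$ approximates $x\log x$ down to the scale $\tau^{-2}$.
For $\tau\le\sqrt n$, its degree is at most $n$, and we put
$F_\tau(\lambda):=\sum_kc_{\tau,k}\chi_\lambda(k)$.
The protocol uses an absolute constant $c_0\in(0,1/4]$, which is fixed in Appendix \ref{A3}.

\begin{protocol}[Estimation of relative entropy, $n\ge2$]\label{prot}\
\begin{description}
\item[Step 1.] Divide the copies into groups of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$.
Apply the projective measurement $\{P_\lambda\}$ to each group, and call the outcomes $\lambda^1,\lambda^2$.
\item[Step 2.] Measure each of the $n$ systems in the basis $\{|w_j\rangle\}$, and call the outcomes $j_1,\dots,j_n$.
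\item[Step 3.] For $a=1,2$, set $\tau_a:=\big\lceil c_0\sqrt{n_a/\psi(\ell(\lambda^{3-a}))}\,\big\rceil$. Output
\begin{align*}
\hat D:=\sum_{a=1}^2\frac{n_a}{n}F_{\tau_a}(\lambda^a)-\frac1n\sum_{t=1}^n\log s_{j_t}.
\end{align*}
\end{description}
\end{protocol}

Since $\psi\ge1/4$, we have $\tau_a\le\lceil\sqrt{n_a}/2\rceil\le\sqrt{n_a}$, so $\hat D$ is well defined.
The design has two reasons.
The number of rows has the order of the effective rank, which determines the largest degree with controlled fluctuation.
Also, every copy contributes to both terms of $\hat D$, so their fluctuations combine to $V(\rho\|\sigma)$ with no loss in the constant.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $n\ge2$, $d$, $\rho$ and $\sigma$, the output of Protocol \ref{prot} can be coupled with $Y_n$ so that $\E(\hat D-Y_n)^2\le C^2R_n(\rho)^2$. In particular,
\begin{align}
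\bigg|\sqrt{\MSE_n(\rho\|\sigma)}-\sqrt{\frac{V(\rho\|\sigma)}{n}}\bigg|\le CR_n(\rho).\label{mainineq}
\end{align}
\end{theorem}

Appendix \ref{A} contains the proof.
By Lemma \ref{basic}, every state of rank $r$ satisfies
\begin{align}
R_n(\rho)\lesssim\log\Big(1+\frac{r\,\psi(\min\{r,\sqrt n\})}{n}\Big)\le\frac{r^2}{n(2+\log r)^2}.\label{rank}
\end{align}
To compare this with \eqref{Hay}, we use the identity
$\sum_nd_{n,d}t^n=(1+t)^d(1-t^2)^{-d(d+1)/2}$ \cite[I.5, Example 4]{Mac}.
It gives $d_{n,d}\ge\binom{\lfloor n/2\rfloor+k}{k}$ with $k=d(d+1)/2-1$, and hence $\log d_{n,d}\gtrsim d^2\log(1+n/d^2)$.
This is the gain stated in the introduction.

The coupling also controls the distribution of the error.
The following bound, proved in Appendix \ref{B}, is a finite-sample counterpart of the asymptotic normality shown in \cite{H} for fixed $d$.

\begin{theorem}\label{clt}
Let $D=D(\rho\|\sigma)$ and $V=V(\rho\|\sigma)>0$, and let $\Phi$ be the standard normal distribution function. Then
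\begin{align*}
\sup_x\Big|\Pr\big\{\sqrt{n/V}(\hat D-D)\le x\big\}-\Phi(x)\Big|
\lesssim\frac{\E|Z-D|^3}{V^{3/2}\sqrt n}+\Big(\frac{nR_n(\rho)^2}{V}\Big)^{1/3}.
\end{align*}
\end{theorem}

\begin{remark}
Step 1 is implemented by the Schur transform \cite{BCH} and its inverse.
The values $\chi_\lambda(k)$ are computed by the Murnaghan--Nakayama rule and the hook length formula.
Hence the protocol runs in time polynomial in $n$ and $d$.
\end{remark}

\section{Optimality and analysis with increasing $d$}\label{S4}
We put $\Lambda:=\|\log\sigma\|+\log n$, where $\|\cdot\|$ is the operator norm. Note that $\Lambda\ge\log d$.

\begin{theorem}\label{opt}
There is an absolute constant $C_0$ such that $\psi(M_n(\rho_0))\ge C_0\Lambda$ implies
\begin{align*}
\mathcal E_n(\rho_0\|\sigma)\asymp\Delta_n(\rho_0).
\end{align*}
Protocol \ref{prot} achieves this order without knowing $\rho_0$.
\end{theorem}

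\begin{theorem}\label{thr}
Fix $v>0$. Let $\sigma_d$ be states on $\mathbb C^d$ with $\|\log\sigma_d\|=o(d/\log^2d)$, and let $n=n_d\ge d^2$.
There exist estimators with
\begin{align}
\limsup_{d\to\infty}\ \sup_{\rho:V(\rho\|\sigma_d)\ge v}\frac{n\MSE_n(\rho\|\sigma_d)}{V(\rho\|\sigma_d)}\le1\label{eff}
\end{align}
if and only if $n\log^4d/d^4\to\infty$.
In that case Protocol \ref{prot} satisfies \eqref{eff}, even without the assumption on $\sigma_d$.
\end{theorem}

Before the proofs, we compare these results with earlier ones in two examples.

Consider states of rank at most $r$.
If $n\ge r^2$ and $\psi(r)\ge C_0\Lambda$, Theorem \ref{opt} says that the optimal finite-size term has the order $r^2/(n\log^2r)$.
Also, by \eqref{mainineq} and \eqref{rank}, the root mean square error is at most $\epsilon\le1$ once $n$ exceeds a constant multiple of
\begin{align*}
\frac{V(\rho\|\sigma)}{\epsilon^2}+\min\Big\{\frac{r^2}{\epsilon\log^2(2r)},\frac{r^2}{\epsilon^2\log^4(2r)}\Big\}.
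\end{align*}
For $\sigma=I/d$ we have $V\lesssim\log^2d$, so this contains the upper bound in \eqref{CGWrate}.
It replaces $\log^2d$ by the varentropy and $d$ by the unknown rank.

Next, let $\rho_0$ have eigenvalues proportional to $i^{-a}$, $1\le i\le d$, with $a>1$ and $d\ge n$.
The finite-size term of \eqref{Hay} does not tend to zero in this regime.
Comparison of sums with integrals gives $M\asymp n^{1/(a+1)}$ and $B_k(\delta)\asymp\delta^{1-1/a}$, with constants depending only on $a$. Hence
\begin{align*}
R_n(\rho_0)\asymp\Delta_n(\rho_0)\asymp n^{-\frac{a-1}{a+1}}(\log n)^{-\frac{2(a-1)}{a}},
\end{align*}
however large $d$ is.
This is $o(n^{-1/2})$ exactly when $a\ge3$.
By Theorem \ref{opt}, the rate is optimal on $\{\rho\succ\rho_0\}$, including the logarithm, whenever $\|\log\sigma\|=o(n^{1/(a+1)}/\log^2n)$.

Both converse statements rest on the next lemma, which is proved in Appendix \ref{C}.

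\begin{lemma}\label{hard}
There are absolute constants $M_0,c>0$ with the following property.
Let $\rho_0$ have rank $r$, and suppose $M=M_n(\rho_0)\ge M_0$.
Then there are $q\in[1/n,M^2/(2n)]$ and a set $\mathcal A$ of states on $\mathbb C^{d'}$, $d'\le5r/8$, such that:
\begin{enumerate}
\item[(i)] $(1-q)\oplus q\rho'\succ\rho_0$ for every $\rho'\in\mathcal A$.
\item[(ii)] Every estimator $\hat S$ that receives a $\mathrm{Bin}(2n,q)$ number of copies of $\rho'$ satisfies
\[\sup_{\rho'\in\mathcal A}q^2\,\E(\hat S-S(\rho'))^2\ge c^2\Delta_n(\rho_0)^2.\]
\end{enumerate}
\end{lemma}

To apply it, we identify $\mathbb C^{d'}$ with the span of $d'$ eigenvectors of $\sigma$, and let $P'$ be the projection onto it.
Let $\omega$ be a probability distribution on the other eigenvectors, viewed as a state, and put $\rho=(1-q)\omega\oplus q\rho'$ with $\rho'\in\mathcal A$.
Note that $q\le1/2$.
With $h$ the binary entropy,
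\begin{align}
&D(\rho\|\sigma)=(1-q)D(\omega\|\sigma)-h(q)-qS(\rho')-q\Tr\rho'\log\sigma,\label{Dsplit}\\
&0\le V(\rho\|\sigma)-(1-q)V(\omega\|\sigma)\lesssim q\Lambda^2.\label{Vsplit}
\end{align}
The lower bound in \eqref{Vsplit} follows by dropping the second block.
For the upper bound, we bound the variance by the second moment about $\log(1-q)+D(\omega\|\sigma)$.
We then use $|\log q|\le\log n$ and $\Tr\rho'\log^2\rho'\le\log^2(e+d)$, the latter by concavity of $\log^2(e+x)$.

Now let $\omega$ be random, and let $X$ be $n$ independent classical samples from it.
The state $\rho^{\otimes n}$ is prepared from $X$ by replacing each sample with a copy of $\rho'$ with probability $q$.
So for fixed $\rho'$, any estimate $\tilde D$ is conditionally independent of $\omega$ given $X$.
By \eqref{Dsplit}, its average MSE equals
\begin{align*}
(1-q)^2\,\E\Var\big(D(\omega\|\sigma)\,|\,X\big)+\E\big(\tilde D'+qS(\rho')+q\Tr\rho'\log\sigma\big)^2,
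\end{align*}
where $\tilde D':=\tilde D+h(q)-(1-q)\E[D(\omega\|\sigma)|X]$.
Since $\omega$ and $X$ can be simulated, $\tilde D'$ is obtainable from $\mathrm{Bin}(n,q)$ copies of $\rho'$.
With another $\mathrm{Bin}(n,q)$ copies we prepare $n$ further copies of $\rho$ and average the outcomes of $P'\log\sigma$.
This estimates $q\Tr\rho'\log\sigma$ with MSE at most $q\Lambda^2/n$.
Adding it to $\tilde D'$ gives an estimator of $-qS(\rho')$.
Hence Lemma \ref{hard}(ii) and the triangle inequality yield
\begin{align}
\sup_{\omega,\rho'}\MSE_n(\rho\|\sigma)\ge(1-q)^2\,\E\Var\big(D(\omega\|\sigma)\,|\,X\big)
+\Big(c\Delta_n(\rho_0)-\Lambda\sqrt{q/n}\Big)_+^2.\label{star}
\end{align}

\begin{proof}[Proof of Theorem \ref{opt}]
Write $M=M_n(\rho_0)$ and $\Delta=\Delta_n(\rho_0)$.
The assumption and \eqref{b1} give $\Lambda M/n\le2\Delta/C_0$.
For $\rho\succ\rho_0$, we have $nr\delta_n(\rho)\le d^2$, so Lemma \ref{basic} gives $R_n(\rho)\lesssim\Delta+\Lambda/n\lesssim\Delta$.
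The upper bound follows from Theorem \ref{main}.

For the lower bound, a large $C_0$ ensures $M\ge M_0$.
Let $\omega$ be one fixed eigenvector of $\sigma$.
Then $V(\omega\|\sigma)=0$, and $\rho\succ\rho_0$ by Lemma \ref{hard}(i).
By \eqref{Vsplit} and \eqref{star}, $\mathcal E_n(\rho_0\|\sigma)\ge c\Delta-O(\Lambda\sqrt{q/n})$.
Since $\Lambda\sqrt{q/n}\le\Lambda M/n\le2\Delta/C_0$, this is at least $c\Delta/2$ for large $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr}]
By \eqref{mainineq} and \eqref{rank}, Protocol \ref{prot} satisfies
$|\sqrt{n\MSE_n/V}-1|\lesssim d^2/(\sqrt{nv}\log^2d)$ whenever $V\ge v$. This proves sufficiency.

Conversely, suppose that $n\log^4d/d^4$ is bounded along a subsequence, to which we pass.
We use Lemma \ref{hard} with $\rho_0=I/d$, for which $M=d$.
The quantity $\kappa:=n\Delta_n(\rho_0)^2\asymp d^4/(n\log^4d)$ is bounded away from zero.
Since $\Lambda=o(d/\log^2d)$ and $q\le d^2/n$, we have $q\Lambda^2=o(\kappa)$.

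Fix a positive distribution $\omega_0$ on $k$ points with varentropy $v_1\ge4v$.
For example, $(\frac12,\frac1{2(k-1)},\dots,\frac1{2(k-1)})$ has varentropy $\frac14\log^2(k-1)$.
Since $\|\log\sigma_d\|=o(d)$, there are $k$ eigenvalues of $\sigma_d$ whose logarithms differ by $o(1)$.
On their eigenvectors we place $\omega_\theta\propto\omega_0^{1+\theta}$, which leaves room for $\mathbb C^{d'}$ when $d$ is large.
We give $\theta$ the prior density $n^{1/4}\cos^2(\pi n^{1/4}\theta/2)$ on $|\theta|\le n^{-1/4}$, whose Fisher information is $\pi^2\sqrt n$.
Uniformly on this interval, the three quantities
\begin{align*}
V(\omega_\theta\|\sigma_d),\qquad
I(\theta):=\Var_{\omega_\theta}\log\omega_0,\qquad
\partial_\theta D(\omega_\theta\|\sigma_d)=\mathrm{Cov}_{\omega_\theta}(\log\omega_0,\log\omega_\theta-\log\sigma_d)
\end{align*}
tend to $v_1$. Here $I(\theta)$ is the Fisher information of $\omega_\theta$.
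The van Trees inequality \cite{GL} gives
\begin{align*}
\E\Var\big(D(\omega_\theta\|\sigma_d)\,|\,X\big)\ge\frac{(\E\,\partial_\theta D(\omega_\theta\|\sigma_d))^2}{n\E I(\theta)+\pi^2\sqrt n}=\frac{v_1-o(1)}{n}.
\end{align*}
By \eqref{star}, for any estimator some state of the family has $n\MSE_n\ge v_1+c^2\kappa-o(\kappa)$.
By \eqref{Vsplit}, all states of the family have $v\le V\le v_1+o(\kappa)$ for large $d$.
Hence \eqref{eff} fails.
\end{proof}

The essential point in the last proof is that the two errors in \eqref{star} add.
A lower bound by the larger of them would not exclude \eqref{eff} when $n$ is a large constant multiple of $d^4/\log^4d$.

\section{Discussion}
One estimator keeps the exact Cram\'er--Rao term and achieves the optimal order of the finite-size term on all majorization classes covered by Theorem \ref{opt}.
The role of the dimension is taken over by the effective rank $M_n(\rho)$, which the estimator reads off from the data.

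Some questions remain.
We have not optimized the absolute constants, and the sharp constant in Theorem \ref{opt} is open.
Theorem \ref{main} holds without conditions, but our converse needs the effective rank to be large compared with $\Lambda$.
It therefore does not cover exponentially decaying spectra.
Finally, we have not proved exponential tail bounds for Protocol \ref{prot}, which \cite{H} provides for its estimator.

\appendix
\section{Evaluation of mean square error: Proof of Theorem \ref{main}}\label{A}
\subsection{Preparation}
Fix $\tau$, and write $\beta:=\tau^{-2}$, $J:=J_\tau$, $f:=f_\tau$ and $g:=f'$.
With $\eta(x):=\int_x^1J(t)dt/t$ and $u:=\eta-J$, the definition \eqref{poly} reads
\begin{align}
f(x)=x\log x+x\eta(x),\qquad g(x)=1+\log x+u(x).\label{fg}
\end{align}
We denote the divided differences of $g$ by $g[x_1,\dots,x_k]$.

\begin{lemma}\label{approx}
There is an absolute constant $C_1\ge1$ such that, for $x,x_1,x_2,\ldots\in(0,1]$,
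\begin{align}
\max\{|\eta(x)|,|u(x)|\}&\le5\log(1+\beta/x),\label{a1}\\
|g[x_1,x_2]|&\le7(x_1+\beta)^{-1/2}(x_2+\beta)^{-1/2},\label{a2}\\
|g[x_1,\dots,x_k]|&\le\beta e^{2\tau y}(C_1/y)^k\prod_{i=1}^k(x_i+y^2)^{-1/2}\label{a3}
\end{align}
for $k\ge3$ and $1/\tau\le y\le1$.
\end{lemma}

\begin{proof}
We have $J=H^2$, where, for $z=2-2\cos\theta$,
\begin{align*}
H(z)=\beta\sum_{|j|<\tau}(\tau-|j|)e^{ij\theta}=\frac{4\beta\sin^2(\tau\theta/2)}{z}.
\end{align*}
On $[0,4]$ this gives $0\le J\le H\le\min\{1,4\beta/x\}\le5\beta/(\beta+x)$.
So both $\eta(x)$ and $J(x)$ lie in $[0,5\log(1+\beta/x)]$, which proves \eqref{a1}.

Markov's inequality for polynomials on $[0,4]$ gives $|H'|\le\tau^2/2$, and hence $|J'|\le\tau^2H$.
Therefore
\[|g'(x)|=\Big|\frac{1-J(x)}x-J'(x)\Big|\le\min\Big\{\frac1\beta,\frac1x\Big\}+\frac{5}{\beta+x}\le\frac7{\beta+x}.\]
We integrate this bound and use that the logarithmic mean dominates the geometric mean. This proves \eqref{a2}.

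For \eqref{a3}, let $\Gamma$ be the ellipse $z=2-2\cos\theta$, $\theta=s+iy$, $|s|\le\pi$.
Its foci are $0$ and $4$, it lies in $|z|\le6$, and it meets the negative axis at $-t_0$ with $t_0\ge y^2$.
Write $x\in[0,1]$ as $2-2\cos\phi$ with $\sqrt x\le\phi\le\pi/3$.
Since $|\sin w|\ge|w|/3$ for $|\mathrm{Re}\,w|\le2\pi/3$, every $z\in\Gamma$ satisfies
\begin{align}
|z-x|=4\Big|\sin\frac{\theta-\phi}2\sin\frac{\theta+\phi}2\Big|\gtrsim|\theta-\phi||\theta+\phi|\ge y\sqrt{x+y^2}.\label{dist}
\end{align}
We continue \eqref{fg} analytically to $\mathbb C\setminus(-\infty,0]$ and insert it into
\[g[x_1,\dots,x_k]=\frac1{2\pi i}\oint_\Gamma\frac{g(z)\,dz}{\prod_i(z-x_i)}.\]
For the part $1+\log z$, we deform $\Gamma$ outwards onto the two sides of $(-\infty,-t_0]$.
Its contribution has modulus
\begin{align*}
\int_{t_0}^\infty\frac{dt}{\prod_i(t+x_i)}\le\int_{y^2}^\infty\frac{dt}{t^{k/2}}\prod_i(x_i+y^2)^{-1/2}\le2y^{2-k}\prod_i(x_i+y^2)^{-1/2}.
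\end{align*}
This has the required form because $y^2\le\beta e^{2\tau y}$.

For the part $u$, we have $|J(t)|\le16\beta^2e^{2\tau y}|t|^{-2}$ on and inside $\Gamma$.
We compute $\eta(z)$ along the circular arc from $z$ to $|z|$, followed by the segment from $|z|$ to $1$.
This path stays in the filled ellipse, since the distance from the focus $0$ to $\Gamma$ decreases with $|\arg z|$.
Hence $|u(z)|\lesssim\beta^2e^{2\tau y}|z|^{-2}$ on $\Gamma$.
As $|z|\gtrsim|\theta|^2$ and $|dz|\lesssim|\theta|ds$, we get
\[\oint_\Gamma|u(z)||dz|\lesssim\beta^2e^{2\tau y}y^{-2}\le\beta e^{2\tau y}.\]
Together with \eqref{dist}, this proves \eqref{a3}.
\end{proof}

\subsection{Fixed degree}
In this subsection we restrict every tensor factor to the support of $\rho$.
For operators on $k$ factors, we use the Hilbert norm $\|X\|_\rho^2:=\Tr\rho^{\otimes k}X^\dagger X$.

\begin{proposition}\label{fixed}
There is an absolute constant $C_2$ such that, for $1\le\tau\le\sqrt n$, the observable $U:=\sum_\lambda F_\tau(\lambda)P_\lambda$ on $n$ copies satisfies
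\begin{align*}
\Big\|U-\frac1n\log\rho^{\otimes n}\Big\|_\rho\lesssim B_1(\beta)+\sqrt{B_2(\beta)/n}+\beta\exp\Big(C_2\tau\sqrt{M_n(\rho)/n}\Big).
\end{align*}
\end{proposition}

\begin{proof}
The kernel formula and the permutation count below follow \cite[Section 4]{CGW}. We include short derivations.

The map $\mathsf Q(X):=X-(\Tr\rho X)I$ is the orthogonal projection onto the complement of $I$.
Splitting every factor accordingly gives the Hoeffding decomposition of a permutation invariant operator $X$:
\begin{align}
\|X\|_\rho^2=\sum_{k=0}^n\binom nk\|\mathsf Q^{\otimes k}X^{(k)}\|_\rho^2.\label{hoef}
\end{align}
Here $X^{(k)}$ is obtained by taking the $\rho$-expectation in the last $n-k$ factors.

By Schur's lemma, $\sum_\lambda\chi_\lambda(k)P_\lambda$ is the average of the $k$-cycles in $\mathfrak S_n$.
Hence $\Tr(\rho+sX)^{\otimes n}U=\Tr f(\rho+sX)$ for every traceless $X$.
The $s$-derivative of the right side is $\Tr Xg(\rho+sX)$.
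Expanding the monomials of $g$ and comparing coefficients, we obtain for $k\ge1$
\begin{align*}
\binom nk\Tr X^{\otimes k}U^{(k)}=\frac1k\sum_{\bi}g[p_{i_1},\dots,p_{i_k}]X_{i_1i_2}\cdots X_{i_ki_1}=\frac1k\Tr X^{\otimes k}G_k\mathsf C_k.
\end{align*}
Here $G_k$ is diagonal with entries $g_\bi:=g[p_{i_1},\dots,p_{i_k}]$, and $\mathsf C_k$ is the average of the $(k-1)!$ full cycles in $\mathfrak S_k$.
These two operators are Hermitian and commute.
For any $X,Y$ we have $\Tr X\mathsf Q(Y)=\Tr(X-\rho\Tr X)Y$, and $X-\rho\Tr X$ is traceless.
Since tensor powers span the permutation invariant operators, it follows that
\[\binom nk\mathsf Q^{\otimes k}U^{(k)}=\frac1k\mathsf Q^{\otimes k}(G_k\mathsf C_k).\]

Let $v_k$ be the $k$-th term of \eqref{hoef} for $U-\frac1n\log\rho^{\otimes n}$.
The logarithm contributes only to $k=0,1$. By \eqref{fg} and \eqref{a1},
\[v_0=\Big(\sum_ip_i\eta(p_i)\Big)^2\le25B_1(\beta)^2,\qquad v_1=\frac1n\|\mathsf Q(u(\rho))\|_\rho^2\le\frac{25B_2(\beta)}n.\]
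Let $k\ge2$, and let $\Stab(\bi)\subset\mathfrak S_k$ be the stabilizer of $\bi$.
The number $\langle\bi|\mathsf C_k^2|\bi\rangle$ is the probability that a product of two independent uniform full cycles lies in $\Stab(\bi)$.
Conditioning on the first cycle bounds it by $|\Stab(\bi)|/(k-1)!$.
With $n!/(n-k)!\ge(n/e)^k$, this gives
\begin{align}
v_k\le\binom nk^{-1}\frac{\|G_k\mathsf C_k\|_\rho^2}{k^2}\le\Big(\frac en\Big)^k\sum_\bi|\Stab(\bi)|\,p_{i_1}\cdots p_{i_k}\,g_\bi^2.\label{vk}
\end{align}
For $k=2$, we use \eqref{a2}, $\beta/(p+\beta)\le\log(1+\beta/p)$ and $n\beta\ge1$:
\[v_2\lesssim\Big(\frac1n\sum_i\frac{p_i}{p_i+\beta}\Big)^2\le\Big(\frac{B_1(\beta)}{n\beta}\Big)^2\le B_1(\beta)^2.\]

It remains to treat $3\le k\le2\tau-1$, since $v_k=0$ for $k>\max\{1,\deg f\}$. In particular, $\tau\ge2$.
Write $M=M_n(\rho)$ and $A:=\sqrt{2e}\,C_1$, and choose
$y:=1/\tau+A\sqrt{(M+k)/n}$.
Since $M+k\le3\sqrt n$, we have $y\le1$ when $n\ge144A^4$.
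For smaller $n$ only finitely many polynomials occur, so $\sum_{k\ge3}v_k\le\|U\|_\rho^2\lesssim1\lesssim\beta^2$, and we are done.

The numbers $\alpha_i:=p_i/(p_i+y^2)$ satisfy $\alpha_i\le\min\{1,np_i/M\}$, so $\sum_i\alpha_i^j\le M$ for all $j\ge1$. Thus
\begin{align*}
\sum_\bi|\Stab(\bi)|\,\alpha_{i_1}\cdots\alpha_{i_k}
=\sum_{\pi\in\mathfrak S_k}\prod_{\text{cycles }c\text{ of }\pi}\sum_i\alpha_i^{|c|}
\le M(M+1)\cdots(M+k-1).
\end{align*}
Combining this with \eqref{a3} and \eqref{vk}, and using $\tau\le\sqrt n$, we get
\begin{align*}
v_k\le\Big(\frac{eC_1^2(M+k)}{ny^2}\Big)^k\beta^2e^{4\tau y}
\le2^{-k}\beta^2\exp\Big(4+4A\tau\sqrt{M/n}+4A\sqrt k\Big).
\end{align*}
The series $\sum_k2^{-k}e^{4A\sqrt k}$ converges, so the proposition holds with $C_2=2A$.
\end{proof}

\subsection{Data-dependent degree}\label{A3}
\begin{lemma}\label{rows}
Let $\lambda$ be the outcome of $\{P_\lambda\}$ on $\rho^{\otimes n}$, and let $M=M_n(\rho)$.
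Then $\E\,\ell(\lambda)^2\lesssim M^2$ and $\Pr\{\ell(\lambda)<M/3\}\le e^{-M/8}$.
\end{lemma}

\begin{proof}
The variable $\ell(\lambda)$ is distributed as the length of the longest strictly decreasing subsequence of $n$ independent letters drawn from $(p_i)$ \cite{Sch,OW}.
By \eqref{defM}, at most $M$ letters have $np_i\ge M$, and the other letters have total probability at most $M^2/n$.
The latter letters form a strictly decreasing subsequence of length $k$ with probability at most
$\binom nk(M^2/n)^k/k!\le(eM/k)^{2k}$.
This proves the first claim.

The second claim is trivial for $M\le3$, so let $M>3$.
Give the letter $i$ the weight $\min\{1,np_i/M\}$.
Cut the alphabet greedily into intervals of weight in $[1,2)$, with a remainder of weight below $1$.
There are more than $(M-1)/2>M/3$ intervals, each of probability at least $M/n$.
Reading the word, we wait for a letter in the highest interval, then for one in the next interval, and so on.
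Until all intervals are used, each position succeeds with conditional probability at least $M/n$.
Hence $\Pr\{\ell(\lambda)<M/3\}\le\Pr\{\mathrm{Bin}(n,M/n)<M/3\}\le e^{-M/8}$ by the Chernoff bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We fix $c_0:=\min\{1/4,1/(3C_2)\}$.
We regard $\rho^{\otimes n}$ as prepared by drawing $i_1,\dots,i_n$ independently from $(p_i)$ and preparing $|i_1,\dots,i_n\rangle$.
We run the protocol on this vector and put
\[Y:=\frac1n\sum_{t=1}^n(\log p_{i_t}-\log s_{j_t}).\]
Let $E_x$ and $E'_y$ be the spectral projections of $\rho^{\otimes n}$ and $\sigma^{\otimes n}$.
The projections $P=P_{\lambda^1}\otimes P_{\lambda^2}$ commute with them.
Hence $(\prod_tp_{i_t},\prod_ts_{j_t})=(x,y)$ has probability $\sum_Px\Tr E'_yPE_xP=x\Tr E'_yE_x$, the same as without Step 1.
So $Y$ has the law of $Y_n$.

The terms containing $\sigma$ cancel in $\hat D-Y$:
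\begin{align*}
\hat D-Y=\sum_{a=1}^2\frac{n_a}n\xi_a,\qquad
\xi_a:=F_{\tau_a}(\lambda^a)-\frac1{n_a}\sum_{t\in\text{group }a}\log p_{i_t}.
\end{align*}
Fix $a$, and write $\ell=\ell(\lambda^{3-a})$, $M=M_n(\rho)$ and $\delta=\delta_n(\rho)$.
Since $n/3\le n_1,n_2\le n$, evaluating \eqref{defM} at $M$ and $M/2$ shows that $M_{n_1}(\rho)$ and $M_{n_2}(\rho)$ lie in $[M/2,M]$.
So Lemma \ref{rows} gives
\begin{align}
\E(1+\ell/M)^2\lesssim1,\qquad\Pr\{\ell<M/6\}\le e^{-M/16}.\label{ell}
\end{align}

The two groups are independent.
Therefore $\E[\xi_a^2|\ell]$ is the squared norm in Proposition \ref{fixed} with parameters $n_a$ and $\tau_a$.
By the definition of $\tau_a$,
\[\tau_a^{-2}\lesssim\frac{\psi(\ell)}n\le\Big(1+\frac\ell M\Big)\delta,\qquad
C_2\tau_a\sqrt{\frac{M_{n_a}(\rho)}{n_a}}\le C_2+\frac13\sqrt{\frac M{\psi(\ell)}}.\]
With \eqref{scale}, we obtain
\begin{align*}
\E[\xi_a^2|\ell]\lesssim(1+\ell/M)^2\Big(R_n(\rho)^2+\delta^2\exp\big(\tfrac23\sqrt{M/\psi(\ell)}\big)\Big).
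\end{align*}
If $\ell\ge M/6$, then $M/\psi(\ell)\le6(2+\log M)^2$, so the exponential is at most $e^4M^2$.
In all cases it is at most $e^{2\sqrt M}$.
By \eqref{ell} and \eqref{b1},
\[\E\xi_a^2\lesssim R_n(\rho)^2+\delta^2\big(M^2+e^{2\sqrt M-M/16}\big)\lesssim R_n(\rho)^2+(M\delta)^2\lesssim R_n(\rho)^2.\]
This proves the coupling bound.
Since $\E(Y-D(\rho\|\sigma))^2=V(\rho\|\sigma)/n$, the triangle inequality gives \eqref{mainineq}.
\end{proof}

\section{Normal approximation: Proof of Theorem \ref{clt}}\label{B}
By Theorem \ref{main} and Chebyshev's inequality, $\sqrt{n/V}|\hat D-Y_n|>t$ has probability $O(nR_n(\rho)^2/(Vt^2))$.
A shift of the argument by $t$ changes $\Phi$ by at most $t$.
By the Berry--Esseen theorem, the distribution function of $\sqrt{n/V}(Y_n-D)$ is within $O(\E|Z-D|^3/(V^{3/2}\sqrt n))$ of $\Phi$.
We add the three errors and choose $t=(nR_n(\rho)^2/V)^{1/3}$.\qed

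\section{Construction of hard states}\label{C}
\subsection{Preparation}
The first lemma is an explicit form of the size-biased moment matching used in \cite{WY}.

\begin{lemma}\label{scalar}
Let $K\ge1$ be an integer, $b=\gamma(1+K^2)$ and $0<x\le\gamma/2$.
There are random variables $a^0,a^1$ with values in $\{0,x\}\cup[\gamma,b]$, with mean $x$ and equal moments up to order $K$, such that
\[\E[a^1\log a^1]-\E[a^0\log a^0]\gtrsim x\log(\gamma/x).\]
\end{lemma}

\begin{proof}
Take the nodes $t_j:=\gamma(1+j^2)$, $0\le j\le K$, and the Lagrange weights $L_j:=\prod_{i\ne j}\frac{t_i-x}{t_i-t_j}$.
The product $\prod_{i\ne j}|i^2-j^2|$ equals $K!^2$ for $j=0$ and $(K-j)!(K+j)!/2$ otherwise, so it is at least $K!^2/2$.
Also $\prod_{i\le K}(1+i^2)\le4K!^2$.
Hence $|L_j|\le8/(1+j^2)$, and $\zeta:=\sum_jL_j^+=1+\sum_jL_j^-$ is bounded by an absolute constant.

Let $\mu^1$ put mass $L_j^+/\zeta$ at $t_j$.
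Let $\mu^0$ put mass $L_j^-/\zeta$ at $t_j$ and mass $1/\zeta$ at $x$.
By Lagrange interpolation, these probability measures have equal moments up to order $K$.
Define $\Pr\{a^h=t\}:=x\mu^h(\{t\})/t$ for $t>0$, and put the remaining mass at $0$.
Then $\E[a^h\varphi(a^h)]=x\int\varphi\,d\mu^h$, which gives the mean and the moments.

The interpolation error for the function $1/(\cdot+t)$ is
\[\frac1{x+t}-\sum_j\frac{L_j}{t_j+t}=\frac1{x+t}\prod_j\frac{t_j-x}{t_j+t}.\]
For $0\le t\le\gamma$, the product is at least $\prod_{j\ge0}\frac{j^2+1/2}{j^2+2}>0$.
Integration over $t>0$ gives $\sum_jL_j\log t_j-\log x\gtrsim\log(\gamma/x)$.
The difference in the lemma is $x/\zeta$ times the left side.
\end{proof}

For a matrix $A\ge0$, define the state $\Pi(A):=e^{-\Tr A}\bigoplus_{k\ge0}A^{\otimes k}/k!$.
It consists of a Poisson number, with mean $\Tr A$, of copies of $A/\Tr A$.
The next lemma is a Poissonized version of the encoding idea of \cite{W}.
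Its bound is proportional to the mean $x$, which lets us apply it to arbitrarily many small eigenvalues.

\begin{lemma}\label{swap}
In Lemma \ref{scalar}, suppose that $m:=4b$ is an integer and $K\le b$.
Let $\varphi$ be an independent Haar random unit vector in $\mathbb C^m$, and put $A^h:=bI+(a^h-b)|\varphi\rangle\langle\varphi|$. Then
$\|\E\Pi(A^0)-\E\Pi(A^1)\|_1\lesssim2^{-K}x$.
\end{lemma}

\begin{proof}
Call the difference $X$. By the Cauchy--Schwarz inequality, $\|X\|_1^2\le\Tr X^2\Pi(bI)^{-1}$.
Summing over the blocks gives
\[\Tr\Pi(A)\Pi(A')\Pi(bI)^{-1}=\exp\big(\Tr(A-bI)(A'-bI)/b\big).\]
Two independent Haar vectors satisfy $\E|\langle\varphi|\varphi'\rangle|^{2k}=k!/(m(m+1)\cdots(m+k-1))$. Therefore
\begin{align*}
\|X\|_1^2\le\sum_{k\ge0}\frac{e_k^2}{(bm)^k},\qquad e_k:=\E(a^0-b)^k-\E(a^1-b)^k.
\end{align*}
We have $e_k=0$ for $k\le K$.
Since $|(a-b)^k-(-b)^k|\le kb^{k-1}a$ on $[0,b]$, we also have $|e_k|\le2kb^{k-1}x$.
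So the sum is at most $4x^2b^{-2}\sum_{k>K}k^24^{-k}\lesssim4^{-K}x^2$.
\end{proof}

\subsection{Proof of Lemma \ref{hard}}
Here $p_i$, $M$, $\delta$ and $B_1$ refer to $\rho_0$.
The notation $o(\cdot)$ refers to $M\to\infty$, uniformly in $n$ and $\rho_0$.

\paragraph{Parameters.}
We set
\begin{align*}
m:=\lfloor M/8\rfloor,\quad b:=m/4,\quad K:=\lceil3\log_2M\rceil,\quad
\gamma:=\frac b{1+K^2},\quad N:=\sum_i\min\{1,np_i/\gamma\}.
\end{align*}
For large $M$, we have $K\le b$ and $\gamma\asymp n\delta$.
Since $\gamma\le M$, \eqref{defM} gives $N\ge M$ and $\gamma N\le M^2$.
For each \emph{even} $i\le r$, put $x_i:=\min\{\gamma,np_i\}/16$, so that $\sum x_i\le\gamma N/16$.
Put $G:=\sum x_i\log(\gamma/x_i)$.

The function $\phi(t):=t\log(1+\gamma/t)$ is increasing and lies between $\frac12\min\{t,\gamma\}$ and $\gamma$.
It satisfies $\phi(np_i)\le16x_i\log(\gamma/x_i)$ for even $i$.
Hence $32G\ge\sum_{i=1}^r\phi(np_i)-\gamma$.
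This sum equals $nB_1(\gamma/n)$ and is at least $\gamma N/2$.
By \eqref{scale},
\begin{align}
G\gtrsim\gamma N,\qquad G\gtrsim n\Delta_n(\rho_0).\label{G}
\end{align}

\paragraph{Two ensembles.}
Under the hypothesis $h\in\{0,1\}$, we draw independent variables $a_i$, $i$ even, with the law of $a^h$ in Lemma \ref{scalar} for $x=x_i$.
We put
\[A:=W\big(bI_{m-1}\oplus\mathrm{diag}(a_i)\big)W^\dagger,\]
where $W$ is a Haar random unitary in dimension $d':=m-1+\lfloor r/2\rfloor\le5r/8$.
Let $T:=\Tr A$ and $\Psi:=\Tr A\log(A/\gamma)$, with means $\bar T$ and $\bar\Psi_h$.
The mean $\bar T=(m-1)b+\sum x_i$ does not depend on $h$, and $M^2\lesssim\bar T\le M^2$.
So $q:=\bar T/(4n)$ lies in the required range.
Let $\mathcal A$ be the set of states $A/T$ that arise on the event
\[\Omega:=\Big\{T\ge\bar T/2,\ \sum a_i\le\gamma N/8\Big\}.\]

\paragraph{Proof of (i).}
For every $t>0$, we have $n\tail_j(\rho_0)\ge\sum_i\min\{t,np_i\}-jt$. Taking $t=M$ and $t=\gamma$ gives
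\[n\tail_j(\rho_0)\ge\max\{M(M-j),\gamma(N-j)\}.\]
On $\Omega$ we have $qA/T\le A/n$.
For each $j\ge1$, it suffices to delete at most $j$ eigenvalues of $(1-q)\oplus qA/T$ so that the rest sum to at most $\tail_j(\rho_0)$.
\begin{itemize}
\item If $j\le M/2$, delete $1-q$. The rest sum to $q\le M^2/(2n)$.
\item If $M/2<j\le N/2$, also delete the $m-1$ eigenvalues coming from $bI_{m-1}$. The rest sum to at most $\gamma N/(8n)$.
\item If $j>N/2$, delete these $m\le N/8$ eigenvalues, the at most $N/8$ with $a_i\ge\gamma$, and the at most $j/2$ with $i\le j$.
This deletes at most $j$ in total. Each remaining one has $i>j$ and is at most $x_i/n\le p_i$.
\end{itemize}

\paragraph{Separation of the entropies.}
Put $L:=\log(b/\gamma)=\log(1+K^2)$. Lemma \ref{scalar} gives
\[\bar\Psi_1-\bar\Psi_0\gtrsim G,\qquad|\bar\Psi_h|\le\bar TL+G.\]
Since $a\log^2(a/\gamma)\le bL^2$ on $[0,b]$, independence gives $\Var T\le b\gamma N$ and $\Var\Psi\le b\gamma NL^2$.
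Moreover,
\[\frac{L\sqrt{b\gamma N}}{\gamma N}=L\sqrt{\frac{1+K^2}N}=o(1).\]
So $L|T-\bar T|$ and $|\Psi-\bar\Psi_h|$ are $o(\gamma N)$ in probability.
Because $\gamma N\lesssim\bar T$, the event $\Omega$ has probability $1-o(1)$.
From $S(A/T)=\log(T/\gamma)-\Psi/T$, we obtain on $\Omega$
\begin{align}
\big|\bar TS(A/T)-\bar T\log(\bar T/\gamma)+\bar\Psi_h\big|
\le2|T-\bar T|\Big(1+L+\frac G{\bar T}\Big)+2|\Psi-\bar\Psi_h|.\label{conc}
\end{align}
By \eqref{G}, the right side is $o(G)$ in probability.

\paragraph{Indistinguishability.}
We change the laws of the $a_i$ from $h=0$ to $h=1$ one at a time.
In the step for $a_i$, Haar invariance lets us insert an independent Haar unitary on the block $bI_{m-1}\oplus a_i$.
Then $A=W(A^h\oplus B)W^\dagger$, where $A^h$ is as in Lemma \ref{swap} and $(W,B)$ is independent of it.
For fixed $(W,B)$, a channel maps $\Pi(A^h)$ to $\Pi(A)$: it adjoins $\Pi(B)$, orders the tensor factors uniformly at random, and applies $W$ to each of them.
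By Lemma \ref{swap} and the triangle inequality,
\begin{align}
\|\E_0\Pi(A)-\E_1\Pi(A)\|_1\lesssim2^{-K}\sum x_i\le1/M.\label{tv}
\end{align}

\paragraph{Proof of (ii).}
Suppose that $\bar T^2\,\E(\hat S-S(\rho'))^2\le(\bar\Psi_1-\bar\Psi_0)^2/64$ for all $\rho'\in\mathcal A$.
In probability, $\Pi(A)$ contains $(1+o(1))\bar T$ copies of $A/T$, while $\mathrm{Bin}(2n,q)=(1/2+o(1))\bar T$.
Hence we can run $\hat S$ on $\Pi(A)$ except with probability $o(1)$.
We compare $\bar T\hat S$ with the midpoint of the two values $\bar T\log(\bar T/\gamma)-\bar\Psi_h$.
By Chebyshev's inequality and \eqref{conc}, this identifies $h$ with error probability at most $1/4+o(1)$ under each hypothesis.
For large $M$, that contradicts \eqref{tv}.
Therefore, by $q=\bar T/(4n)$ and \eqref{G},
\[\sup_{\rho'\in\mathcal A}q^2\,\E(\hat S-S(\rho'))^2\gtrsim G^2/n^2\gtrsim\Delta_n(\rho_0)^2.\]
This completes the proof.\qed

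\end{document}
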